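# Uncertain Metrics and Identity-Based Encryption

Claude

*Autonomous unpublished manuscript*

## Abstract

Döttling, Grosse, Backes and Molloy showed that a robust classifier may need a much larger model when the attack metric is chosen after training. Their task is sampled from a public string of length $p$, and their gap in model size is close to $p$. We determine what it takes to do better.

Consider publicly samplable tasks with polynomially many weighted Hamming metrics, each of which protects a set of features. We prove that a gap of $p^{1+\varepsilon}$, for some $\varepsilon>0$, is possible if and only if identity-based encryption (IBE) exists. In that case every polynomial gap is possible. Thus the best exponent of $p$ is $0$, $1$ or $\infty$, according to whether there is no public-key encryption, public-key encryption but no IBE, or IBE. These statements concern non-uniform algorithms and infinitely many security parameters. For a random metric that is announced at test time, we obtain an equivalence with standard IBE, already at gap $p\log^6\lambda$, where $\lambda$ is the security parameter.

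## 1 Introduction

A robustness guarantee refers to a metric, and an attacker need not use the metric that the defender had in mind. One remedy is to train a model for each candidate metric and store them all. Döttling, Grosse, Backes and Molloy [11] showed that a cost of this kind can be unavoidable.

**The Known Gap.** In their task, a sample consists of $n$ encryptions of its label under independent keys. A metric protects a set $T$ of features and leaves the others to the attacker. If $T$ is known during training, one secret key of $\ell$ bits is a robust model. If $T$ is chosen afterwards, about $n\ell/2$ bits are needed. We call the ratio of these sizes the *gap*.

**Public Sampling.** Anyone who holds the $n$ public keys can generate samples, and the proof in [11] relies on this. The keys have total length $p=n\cdot\mathrm{poly}(\lambda)$. Each additional unit of gap is therefore paid for with an additional public key. This raises the following question.

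> *Can the cost of an uncertain metric grow faster than the public description of the task, and which assumption does this take?*

### 1.1 Our Contributions

We work in the simplified learning setting of [11], where the learner receives the secret state of the task. The classifier receives the public string for free. Robustness means weak robustness as in [11], so the classifier may reject inputs.

**Theorem 1 (Informal).** *Consider tasks that are sampled from a public string of length $p\ge\lambda$ and have polynomially many candidate sets $T$. Suppose each $T$ admits an $\ell$-bit robust model with negligible error. Algorithms are non-uniform, and all statements are for infinitely many $\lambda$.*

1. *If public-key encryption (PKE) does not exist, an empty model is robust in all candidate metrics.*
2. *If PKE exists, then for every $\varepsilon>0$ some task has gap $p^{1-\varepsilon}$.*
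3. *If IBE does not exist, then for every task and every $\varepsilon>0$, a model of size $\lambda^\varepsilon p\ell$ is robust in all candidate metrics.*
4. *If IBE exists, the gap can be any polynomial in $\lambda$, while $p$, $\ell$ and the sample length stay below one fixed polynomial.*

Item 3 is the main result. IBE is believed to exist, so item 3 is best read as a lower bound on assumptions. Every task in this setting that beats the linear gap by a polynomial factor yields IBE, however the task was built.

We also obtain uniform IBE, secure for all large $\lambda$, from a stronger form of hardness. It suffices that, for a uniformly computable task, models of size $p\ell\log^6\lambda$ have error above $1/10$ on a random metric that is announced to the classifier. Here the class of metrics may be exponentially large. The converse holds too.

The same argument applies to big-key encryption, the tool behind [11]. Suppose a public-key scheme decrypts from a short subkey that is selected by public coins. If it tolerates sufficiently large leakage, then it implies IBE (Corollary 1).

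**Perspective.** The linear gap of [11] lies at a threshold. Below it, any PKE suffices. Above it, one needs a primitive that has no black-box construction from PKE or trapdoor permutations [3]. Nothing lies in between, since gap $p^{1.01}$ for one task implies gap $p^{100}$ for another. The assumptions of [11], DDH and LWE, each imply IBE [7, 14]. Under either of them the gap can thus be raised to an arbitrary polynomial.

## 2 Technical Outline

**Metrics as Identities.** To encrypt a bit $b$ to a set $T$, draw a sample of class $b$ and erase the features outside $T$. The robust model for $T$ decrypts. This resembles IBE, but a gap does not make it secure, for three reasons:

- The model for one metric may be computable from the models for a few others.
- The hard metrics may be rare, and which ones are hard may depend on the secret state.
- A hard metric may be hard on only a small fraction of the samples.

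**One Round.** Suppose a model $H$ already handles all but a $\theta$ fraction of the metrics, and call the remaining ones *open*. We publish a random table of metrics with slightly more than $p$ rows, each of length $R/\theta$. A ciphertext for a row hides its message behind the XOR of many labels, taken from all metrics in that row. The key of a row consists of $H$ and the models for its open metrics, of which there are only about $R$.

The table is long, but it is independent of the task's public string and can be reused. If this scheme is secure, the tree construction of Döttling and Garg [7, 8] therefore turns it into IBE.

If it is insecure, an attacker decrypts one row from the keys of the others. We store these keys, at a cost of roughly $pR\ell$ additional bits. To classify a sample, we plant it in a fresh row and run the attacker. A variance bound shows that this works for all but a $16\theta/R$ fraction of the metrics. A second use of the same bound makes the error on these metrics an arbitrarily small inverse polynomial, at no cost in model size.

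**Iterating.** Each round uses the preceding attacker inside its honest algorithms, so we can afford only a constant number of rounds. With $R\approx\lambda^{\varepsilon/2}$, this is enough to handle every metric in a polynomial class. The final classifier decodes once per metric and rejects unless all answers agree.

**The Converse.** Given IBE, we assign two identities to each $T$ and release the key for a random one of them. These random choices cannot be compressed. A garbled circuit, with its labels spread over the features, lets the features in $T$ reveal just a ciphertext for $T$.

It remains to make the attack undetectable. We let clean samples contain a random number of partly erased blocks, and we let the label depend on the parity of this number. The attacker erases part of one more block.

## 3 Related Work

The closest work is [11], from which we take the metrics, the learning setting and the notion of weak robustness. Bubeck et al. [5] and Degwekar et al. [6] give computational obstacles to robust learning. The latter also derive one-way functions from such obstacles. Garg et al. [13] obtain polynomial gaps in model size from one-way functions. They use one fixed metric and compare efficient with unbounded learners or attackers. Multiple and unknown perturbation types are studied in [18, 20, 23], with a focus on accuracy, samples and queries. We know of no earlier derivation of IBE from a lower bound on model size.

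IBE is known to follow from one-time signatures with encryption [8, 9] and from weakly compact IBE [4]. Lemma 1 is this known construction, and we include its proof only to fit our parameters. Those results assume indistinguishability for every identity. Our contribution is to reach that hypothesis from the much weaker assumption that a collection of decoders cannot be merged into a small one. A linear threshold also appears in the impossibility of generic-group IBE [22]. Our rounds are in the spirit of boosting by filtering [21]. The overall statement is analogous to the link between traitor tracing and private data release [12].

Our converse uses the two-key technique of Hazay et al. [17] and Berkowitz's monotone negation on a slice [2]. Big-key schemes are built from identity-based tools in [1, 17], and IBE with an incompressible master secret is constructed in [10].

## 4 Conclusion

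For publicly samplable tasks with polynomially many protected sets, a gap of $p^{1+\varepsilon}$ is equivalent to non-uniform, infinitely-often IBE. Our proof of necessity does not cover secret samplers. For exponentially large classes it covers random announced metrics. It also covers classes, such as that of [11], in which every protected set contains one of polynomially many sets that have small models. We make no claim about adaptive attacks on other exponential classes.

## A Overview

Appendix B shows that decryption keys can be compressed unless IBE exists. Appendix C applies this to robust learning. Appendix D gives the matching tasks and the formal version of Theorem 1.

**Conventions.** *Efficient* algorithms are randomized circuit families of size polynomial in $\lambda$. For an infinite set $\Lambda\subseteq\mathbb N$, a statement holds *on* $\Lambda$ if it holds with all asymptotics taken along $\Lambda$. PKE and IBE have negligible decryption error and are secure against efficient chosen-plaintext attacks. IBE has identities in $\{0,1\}^\lambda$, and the attacker selects its target identity before setup. This notion implies the adaptive one [8]. A scheme is *standard* if its algorithms are uniform PPT and $\Lambda=\mathbb N$. Models and keys are padded to a fixed length. We ignore the negligible bias in sampling uniformly from a finite set.

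We use two known facts.

**Fact 1 (XOR lemma [16]).** *Let $Z$ be a string of polynomial length and $B$ a bit, jointly distributed, and let $m=\lceil\log^3\lambda\rceil$. Suppose that, for $m$ independent copies, an efficient algorithm predicts $B_1\oplus\dots\oplus B_m$ from $Z_1,\dots,Z_m$ with non-negligible advantage on $\Lambda$. Then on some infinite $\Lambda'\subseteq\Lambda$, an efficient algorithm predicts $B$ from $Z$ with error at most $1/\log\lambda$.*

**Fact 2 ([15, 19]).** *PKE on $\Lambda$ yields pseudorandom functions and circuit garbling on $\Lambda$, which are standard if the PKE is. Garbling a circuit $P$ gives a garbled circuit and two $\lambda$-bit labels per input wire. The garbled circuit and the labels for an input $\chi$ allow one to compute $P(\chi)$. Together they can be simulated, up to computational indistinguishability, from $P(\chi)$ and the size parameters.*

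## B Compressing Decryption Keys

**Definition 1.** A *keyed family* consists of an efficiently samplable distribution $\mu$ on *addresses* and four efficient algorithms.

- $\mathsf{Gen}$ outputs a state $\mathsf{st}$ that includes a public string $\mathsf{pp}$ of length $p\ge\lambda$.
- $\mathsf{Key}(\mathsf{st},a)$ outputs a key $k$ of length $\ell\ge1$ for the address $a$.
- $\mathsf{Enc}(\mathsf{pp},a,b)$ encrypts a bit $b$.
- $\mathsf{Dec}(\mathsf{pp},a,k,c)$ decrypts a ciphertext $c$.

The family is *correct on* $\Lambda$ if the decryption error, over the coins of all four algorithms, is negligible on $\Lambda$, uniformly in $a$ and $b$. No security is required.

**Definition 2.** A *decoder of size $s$* is an efficient pair $(\mathcal L,\mathcal C)$, where $H\gets\mathcal L(\mathsf{st})$ has $s$ bits. For $\omega=(\mathsf{st},H)$ and a uniform bit $b$, put
$$\mathrm{err}(\omega,a)=\Pr[\mathcal C(\mathsf{pp},H,a,\mathsf{Enc}(\mathsf{pp},a,b))\ne b].$$
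The *average error* is $\mathbb E_{a\sim\mu}\,\mathrm{err}(\omega,a)$. The decoder is *$(\theta,\eta)$-good* if, with probability $1-o(1)$ over $\omega$,
$$\Pr_{a\sim\mu}[\mathrm{err}(\omega,a)>\eta]\le\theta.$$

The *trivial decoder* has size $0$ and always outputs $0$. It is $(1,\eta)$-good for every $\eta$.

### B.1 IBE from Slot Schemes

**Definition 3.** A *$Q$-slot scheme* has an efficient setup that outputs a string $\mathsf{crs}$, which all other algorithms receive. Key generation outputs a public key $\mathsf{vk}$ of length $v$ and keys $\kappa_1,\dots,\kappa_Q$. Using $\mathsf{vk}$, one can encrypt a bit to any slot $u$. Using $\mathsf{vk}$ and $\kappa_u$, one can decrypt it with negligible error. All these algorithms are efficient. The scheme is *secure* if, for every $u=u(\lambda)$, encryptions of $0$ and $1$ to slot $u$ are indistinguishable given $\mathsf{crs}$, $\mathsf{vk}$ and all keys except $\kappa_u$.

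The string $\mathsf{crs}$, the keys and the ciphertexts may have any polynomial length. A secure slot scheme is in particular a PKE. We encrypt strings bit by bit.

**Lemma 1 (following [7, 8, 9]).** *A secure $4v$-slot scheme on $\Lambda$, with public keys of length $v$, yields IBE on $\Lambda$. If the slot scheme is standard, so is the IBE.*

*Proof.* Index the slots by $[2v]\times\{0,1\}$. For every binary string $w$ of length at most $\lambda$, generate $\mathsf{vk}_w$ and keys $\kappa_{w,u}$. Use one common $\mathsf{crs}$, and derive the coins by applying a pseudorandom function to $w$. The master public key is $(\mathsf{crs},\mathsf{vk}_\emptyset)$. For $|w|<\lambda$, put $y_w=\mathsf{vk}_{w0}\|\mathsf{vk}_{w1}$.

The key of an identity $\mathsf{id}$ contains, for every proper prefix $w$, the string $y_w$ and the keys $\kappa_{w,(j,y_w[j])}$ for $j\in[2v]$. It also contains $\kappa_{\mathsf{id},(1,0)}$.

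To encrypt $b$, garble circuits $P_\lambda,\dots,P_0$ in this order. Each takes a public key as input and has fresh encryption coins hardwired.

- $P_\lambda$ encrypts $b$ to slot $(1,0)$.
- For $d<\lambda$, $P_d$ encrypts label $(j,\beta)$ of $P_{d+1}$ to slot $(\mathsf{id}_{d+1}v+j,\beta)$, for all $j\in[v]$ and $\beta\in\{0,1\}$.

Output the garbled circuits and the labels of $P_0$ for $\mathsf{vk}_\emptyset$. Let $w_d$ be the prefix of $\mathsf{id}$ of length $d$. The receiver evaluates $P_d$ on $\mathsf{vk}_{w_d}$ and decrypts the labels for $\mathsf{vk}_{w_{d+1}}$. In the last step it obtains $b$.

For the analysis, replace the pseudorandom function by a random function. Correctness then follows from a union bound. For security, process $d=0,\dots,\lambda$ in order. At the start of step $d$, only the labels of $P_d$ for $\mathsf{vk}_{w_d}$ are in use. We can therefore simulate its garbling from its output, which consists of fresh encryptions under $\mathsf{vk}_{w_d}$.

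If $d<\lambda$, replace the plaintexts in all slots $(j,1-y_{w_d}[j])$ by zeros. No identity key contains a key for these slots. Given $\mathsf{crs}$, the instance at $w_d$ is independent of all other instances. Slot security thus justifies the replacement, one slot and one bit at a time. This establishes the condition for step $d+1$.

If $d=\lambda$, replace $b$ by $0$. This is justified because $\kappa_{\mathsf{id},(1,0)}$ occurs only in the key of the target identity. The final experiment does not depend on $b$. ∎

### B.2 Improving a Decoder

**Lemma 2 (Planting).** *Let $X_1,\dots,X_L$ be independent and identically distributed. Let $F\in[0,1]$ be a random variable on the same space, and put $g(x)=\frac1L\sum_j\mathbb E[F\mid X_j=x]$. Then*
$$\Pr[g(X_1)>\mathbb EF+1/8]\le16/L.$$

*Proof.* The variables $\mathbb E[F\mid X_j]-\mathbb EF$ are projections of $F-\mathbb EF$ onto mutually orthogonal subspaces. Their variances therefore sum to at most $\mathrm{Var}\,F\le1/4$. By convexity, $\mathrm{Var}\,g(X_1)\le1/(4L)$. Since $\mathbb Eg(X_1)=\mathbb EF$, Chebyshev's inequality gives the claim. ∎

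**Lemma 3 (One round).** *Let a keyed family be correct on $\Lambda$. Let $Q,R$ be polynomially bounded positive integers, and let $\theta,\eta'\in(0,1]$ be at least inverse polynomial. Put*
$$m=\lceil\log^3\lambda\rceil,\qquad L=\lceil R/\theta\rceil,\qquad K=\lceil32/\eta'\rceil,\qquad\eta=\frac1{16mLK}.$$
*Suppose a decoder $(\mathcal L,\mathcal C)$ of size $s$ is $(\theta,\eta)$-good on $\Lambda$. Then one of the following holds.*

*(a) There is a secure $Q$-slot scheme on $\Lambda$ with $v=mp$. It is PPT if the family and the decoder are PPT and the parameters are computable in polynomial time.*

*(b) A decoder of size $s+O((Q-1)R\ell\log^2\lambda)$ is $(16\theta/R,\eta')$-good on some infinite $\Lambda'\subseteq\Lambda$.*

*Proof.* **A single copy.** A *table* consists of independent addresses $a_{u,j}\sim\mu$, for $u\in[Q]$ and $j\in[L]$. Given a table, generate row keys as follows.

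1. Draw $\mathsf{st}\gets\mathsf{Gen}$ and $H\gets\mathcal L(\mathsf{st})$.
2. For each position $(u,j)$, draw $k_{u,j}\gets\mathsf{Key}(\mathsf{st},a_{u,j})$.
3. Estimate $\mathrm{err}(\omega,a_{u,j})$ from $\lceil\lambda/\eta^2\rceil$ fresh trials. Call $(u,j)$ *open* if the estimate exceeds $3\eta/2$.
4. Let the key of row $u$ consist of $H$ and all pairs $(j,k_{u,j})$ for which $(u,j)$ is open.

By Hoeffding's inequality, all estimates are within $\eta/2$ of the truth, except with negligible probability. In that case open positions have $\mathrm{err}>\eta$, and all other positions have $\mathrm{err}\le2\eta$.

A *challenge* for row $u$ consists of ciphertexts
$$c_{j,r}\gets\mathsf{Enc}(\mathsf{pp},a_{u,j},b_{j,r}),\qquad j\in[L],\ r\in[K],$$
for independent uniform bits $b_{j,r}$. Its *hidden bit* is $B=\bigoplus_{j,r}b_{j,r}$. The holder of the row key estimates $B$ by using $\mathsf{Dec}$ at open positions and $\mathcal C$ elsewhere.

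**The slot scheme.** The string $\mathsf{crs}$ consists of $m$ independent tables. Key generation runs the above procedure independently for each table. It sets $\mathsf{vk}=(\mathsf{pp}_1,\dots,\mathsf{pp}_m)$, and $\kappa_u$ collects the $m$ keys of row $u$.

To encrypt $x$ to slot $u$, output a challenge for row $u$ in each copy, together with $x\oplus B_1\oplus\dots\oplus B_m$. Repeat this independently $\lambda$ times. Decryption takes a majority over the repetitions.

By correctness of the family and Markov's inequality, all keys $k_{u,j}$ have conditional decryption error at most $2\eta$, except with negligible probability. Fix an outcome of setup and key generation where this holds and all estimates are accurate. The repetitions are then independent, and each fails with probability at most $2\eta mLK=1/8$. Hence the scheme is correct on $\Lambda$. If it is secure, (a) holds. Assume from now on that it is not.

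**From an attacker to a predictor.** The rows are exchangeable, so we may assume that slot $1$ is attacked. For a single copy, let $Z$ consist of the table, $\mathsf{pp}$, the keys of rows $2,\dots,Q$, and a challenge for row $1$. Let $B$ be the hidden bit of this challenge.

A hybrid argument reduces the attack to one repetition. This gives a predictor for $B_1\oplus\dots\oplus B_m$ from $Z_1,\dots,Z_m$ with non-negligible advantage. The pairs $(Z_i,B_i)$ are independent because each copy has its own table. By Fact 1, an efficient $\mathcal P$ predicts $B$ from $Z$ with error at most $1/\log\lambda$ on some infinite $\Lambda'\subseteq\Lambda$.

**The new model.** Let $\tau$ denote rows $2,\dots,Q$ of the table. Let $W$ consist of $\omega$ and the keys of these rows. Note that row $1$ is independent of $(\tau,W)$. Call $(\tau,W)$ *useful* if

- $\mathcal P$ has error at most $1/8$ conditioned on $(\tau,W)$, and
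- at most $(Q-1)L\theta\log\lambda$ positions of $\tau$ are open.

By Markov's inequality, the first condition fails with probability at most $8/\log\lambda$. For the second, recall that $\tau$ is independent of $\omega$. For a $1-o(1)$ fraction of $\omega$, the expected number of positions of $\tau$ with $\mathrm{err}>\eta$ is at most $(Q-1)L\theta$. So the second condition fails with probability at most $1/\log\lambda+o(1)$.

We can therefore fix $\tau$, for each $\lambda\in\Lambda'$, so that $(\tau,W)$ is useful with probability $1-o(1)$. We hardwire $\tau$ into the new decoder. It does not depend on $\mathsf{st}$.

The new learner generates $W$ from $\mathsf{st}$. It stores $H$ once, followed by the open positions of $\tau$ and their keys. If there are too many open positions, it stores zeros. Each open position costs $\ell+O(\log\lambda)$ bits, and $L\theta\le2R$. This gives the size in (b).

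**The new classifier.** On input $(a,c)$, repeat the following $\lambda$ times and output the majority.

1. Choose $j^*\in[L]$ and $r^*\in[K]$ uniformly.
2. Sample a fresh first row, and set $a_{1,j^*}=a$.
3. Sample a challenge for this row, and set $c_{j^*,r^*}=c$.
4. Run $\mathcal P$, and XOR its answer with the $LK-1$ bits $b_{j,r}$ for $(j,r)\ne(j^*,r^*)$.

This needs only $\mathsf{pp}$, $\tau$ and the stored model.

Fix a useful $(\tau,W)$. Apply Lemma 2 to the $L$ addresses of row $1$, with $F$ the indicator that $\mathcal P$ errs. For all but a $16/L\le16\theta/R$ fraction of $a\sim\mu$, the error of $\mathcal P$ is at most $1/4$ when $a$ is planted at a random position $j^*$.

Fix such an $a$. In the planted experiment, the $K$ pairs $(b_{j^*,r},c_{j^*,r})$ are independent copies of $(b,\mathsf{Enc}(\mathsf{pp},a,b))$. Apply Lemma 2 to these pairs. For all but a $16/K$ fraction of $(b,c)$, one run of steps 1–4 outputs $b$ with probability at least $5/8$. The new error at $a$ is thus at most
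$$16/K+e^{-\lambda/32}\le\eta'$$
for large $\lambda$. This proves (b). ∎

### B.3 The Compression Theorems

**Theorem 2.** *Let a keyed family be correct on $\Lambda$, and let $\varepsilon,c>0$ be constants. Suppose IBE exists on no infinite subset of $\Lambda$. Then on some infinite $\Lambda'\subseteq\Lambda$, a decoder of size at most $\lambda^\varepsilon p\ell$ has average error at most $\lambda^{-c}$ with probability $1-o(1)$. If PKE exists on no infinite subset of $\Lambda$, size $0$ suffices.*

*Proof.* Put
$$Q=4mp,\qquad R=\lceil16\lambda^{\varepsilon/2}\rceil,\qquad I=\lceil2(c+1)/\varepsilon\rceil,\qquad\theta_i=\lambda^{-i\varepsilon/2}.$$
Set $\eta_I=\lambda^{-c-1}$. For $i=I-1,\dots,0$, let $\eta_i$ be the value of $\eta$ in Lemma 3 for $\theta=\theta_i$ and $\eta'=\eta_{i+1}$. Since $I$ is constant, all $\eta_i$ are inverse polynomial.

The trivial decoder is $(\theta_0,\eta_0)$-good on $\Lambda_0=\Lambda$. Given a $(\theta_i,\eta_i)$-good decoder on an infinite set $\Lambda_i\subseteq\Lambda$, apply Lemma 3. Case (a) would give IBE on $\Lambda_i$ by Lemma 1. Hence case (b) holds, and we obtain a $(\theta_{i+1},\eta_{i+1})$-good decoder on an infinite $\Lambda_{i+1}\subseteq\Lambda_i$.

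After $I$ rounds the decoder is still efficient. For large $\lambda$, its size is $O(pR\ell\log^5\lambda)\le\lambda^\varepsilon p\ell$. With probability $1-o(1)$, its average error is at most $\theta_I+\eta_I\le\lambda^{-c}$.

For the last claim, apply Lemma 3 once to the trivial decoder, with $Q=1$, $\theta=1$, $R=\lceil16\lambda^{c+1}\rceil$ and $\eta'=\lambda^{-c-1}$. Case (a) would give PKE, and case (b) gives a decoder of size $0$. ∎

**Theorem 3.** *Suppose standard IBE does not exist. Let a keyed family with PPT algorithms and PPT-samplable $\mu$ be correct on $\mathbb N$. Then on some infinite set, a decoder of size at most $p\ell\log^6\lambda$ has average error at most $1/10$ with probability $1-o(1)$.*

*Proof.* Apply Lemma 3 to the trivial decoder, with $\Lambda=\mathbb N$, $Q=4mp$, $\theta=1$, $R=320$ and $\eta'=1/20$. Case (a) would give standard IBE by Lemma 1. Case (b) gives a $(1/20,1/20)$-good decoder of size $O(p\ell\log^5\lambda)$. ∎

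**Corollary 1.** *Consider a standard PKE with public keys of length $p\ge\lambda$ and ciphertexts $(a,c)$. Suppose encryption first draws $a$ independently of the keys and the message, and then computes $c$ from $a$, the public key, the message and fresh coins. Suppose decryption needs only the public key and an $\ell$-bit subkey, computed in polynomial time from the secret key and $a$. If the scheme remains secure after $p\ell\log^6\lambda$ bits of efficiently computable leakage on the key pair, then standard IBE exists.*

*Proof.* The scheme is a keyed family whose state is the key pair. The decoder of Theorem 3 would be a leakage attack with success probability $9/10-o(1)$ for infinitely many $\lambda$. ∎

## C Robust Learning

For a nonempty $T\subseteq[n]$, the metric $\Delta_T$ of [11] on $\Sigma^n$ charges $1$ for a changed feature in $T$ and $1/n$ for any other changed feature. A perturbation is allowed if it costs less than $1$, that is, if it leaves $T$ unchanged. We write $x|_T$ for $x$ with all features outside $T$ overwritten by a fixed symbol. This is an allowed perturbation, and every allowed $\tilde x$ satisfies $\tilde x|_T=x|_T$. Classifying robustly in a known $\Delta_T$ is therefore the same as classifying $x|_T$.

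**Definition 4.** A *publicly samplable task* consists of a class $\mathcal T$ of nonempty subsets of $[n]$ and two efficient algorithms. $\mathsf{Gen}$ outputs a state $\mathsf{st}$ that includes a string $\mathsf{pp}$ of length $p\ge\lambda$. $\mathsf{Samp}(\mathsf{pp},b)$ outputs a sample of class $b$, whose distribution we denote by $D_b$.

The task has *$\ell$-bit models* if an efficient learner maps $(\mathsf{st},T)$ to an $\ell$-bit string $h_T$, and an efficient classifier recovers $b$ from $(\mathsf{pp},T,h_T,x|_T)$ for $x\sim D_b$. The error must be negligible, uniformly in $T\in\mathcal T$ and $b$.

Given a samplable distribution $\mu$ on $\mathcal T$, such a task is a keyed family. Its addresses are the sets $T$, its keys are the models $h_T$, and its ciphertexts are the strings $x|_T$. A decoder for this family is a classifier to which the metric is announced at test time. The next definition treats metrics that are not announced.

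**Definition 5.** A *defence of size $s$* consists of an efficient learner, which maps $\mathsf{st}$ to an $s$-bit model $h$, and an efficient classifier $\mathcal C_h=\mathcal C(\mathsf{pp},h,\cdot)$ with values in $\{0,1,\bot\}$. Its *margin* at $\omega=(\mathsf{st},h)$ is
$$\min_{b,\mathcal A}\Big(\Pr_{x\sim D_b}[\mathcal C_h(x)=b]-\Pr_{x\sim D_{1-b}}[\mathcal C_h(\mathcal A(x))=b]\Big).$$
Here $\mathcal A$ ranges over all maps such that each $\mathcal A(x)$ agrees with $x$ on some $T\in\mathcal T$.

A task with $\ell$-bit models on $\Lambda$ has *gap $G$ on* $\Lambda$ if every defence of size at most $G\ell$ has margin below $1/2$ with probability at least $1/2$, for all large $\lambda\in\Lambda$.

A large margin gives weak robustness in the sense of [11]. Our upper bound holds against unbounded attackers, and our lower bound uses an efficient one.

**Theorem 4.** *Let a publicly samplable task have $\ell$-bit models on $\Lambda$, with $|\mathcal T|$ polynomially bounded. Let $\varepsilon,c>0$ be constants, and suppose IBE exists on no infinite subset of $\Lambda$. Then on some infinite $\Lambda'\subseteq\Lambda$, a defence of size at most $\lambda^\varepsilon p\ell$ has margin at least $1-\lambda^{-c}$ with probability $1-o(1)$. If PKE exists on no infinite subset of $\Lambda$, size $0$ suffices.*

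*Proof.* Let $\mu$ be uniform on $\mathcal T$. Apply Theorem 2 with an exponent so large that, with probability $1-o(1)$,
$$\sigma:=\sum_{T\in\mathcal T}\mathrm{err}(\omega,T)\le\lambda^{-c}/4.$$
On input $\tilde x$, run the decoder on $(T,\tilde x|_T)$ for every $T\in\mathcal T$. Output the common answer if there is one, and $\bot$ otherwise.

Conditioning on the class at most doubles each error. A clean sample of either class is thus classified correctly with probability at least $1-2\sigma$. If $\tilde x$ agrees with $x$ on $T$, a wrong label requires the decoder to err on $(T,x|_T)$. Summing over $T$ bounds the probability of a wrong label by $2\sigma$, even when $T$ depends on $x$. The margin is at least $1-4\sigma$. ∎

This defence also covers every metric whose protected set contains a member of $\mathcal T$. In the task of [11], each single feature has a small model. Taking $\mathcal T$ to be the $n$ singletons therefore covers the entire class used there.

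## D Our Construction

**Theorem 5.** *Suppose IBE exists on $\Lambda$. Then there is a polynomial $q(\lambda)$ with the following property. Let $n/2<t<n<\lambda$, let $N=\binom nt$ be polynomially bounded, and let $\gamma\in(0,1)$ be at least inverse polynomial. There is a publicly samplable task, with $\mathcal T$ the class of all $t$-subsets of $[n]$, that satisfies the following on $\Lambda$.*

1. *It has $\ell$-bit models, where $\ell,p\le q$. Samples have at most $q/\gamma$ bits.*
2. *A model of size $N\ell$ gives the correct label, with negligible error, under all perturbations allowed by any $T\in\mathcal T$.*
3. *There is an efficient attacker $\mathcal A$, which uses no queries and no secrets, such that every defence of size at most $\gamma^2N/8-\lambda$ satisfies*
$$\Big|\Pr_{x\sim D_{1-b}}[\mathcal C_h(x)=1-b]-\Pr_{x\sim D_b}[\mathcal C_h(\mathcal A(x))=1-b]\Big|\le3\gamma$$
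*for both $b$, except with negligible probability over $\omega$.*
4. *For a uniformly random announced metric, every decoder of size at most $\gamma^2N/8-\lambda$ has average error at least $1/2-2\gamma$, except with negligible probability.*

*If only PKE exists on $\Lambda$, the same holds with $p\le Nq$ and samples of polynomial length. If the encryption scheme is standard and the parameters are computable in polynomial time, the task and its known-metric algorithms are PPT.*

Sections D.1–D.4 prove this theorem.

### D.1 Definition of the Learning Task

**Keys.** Encode pairs $(T,\beta)\in\mathcal T\times\{0,1\}$ as identities, and let $\mathsf{pp}$ be the master public key. In the PKE case, let $\mathsf{pp}$ list an independent public key for each pair. Write $\mathsf E_{T,\beta}$ for encryption to $(T,\beta)$.

For each $T$, draw an independent uniform bit $z_T$. Let $h_T$ consist of $z_T$ and the secret key for $(T,z_T)$. The state is $\mathsf{st}=(\mathsf{pp},(h_T)_T)$. All other secrets are discarded.

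**Sharing a bit.** The procedure $\mathsf{Share}(b)$ garbles a circuit that maps the indicator vector of $T\in\mathcal T$ to
$$(\mathsf E_{T,0}(b),\mathsf E_{T,1}(b)),$$
and all other inputs to zeros. The bit $b$ and fresh encryption coins are hardwired. The procedure outputs $n$ shares, each of which contains the garbled circuit. For each $i\in[n]$, label $(i,1)$ is added to share $i$. Label $(i,0)$ is distributed among the other $n-1$ shares by Shamir's scheme with threshold $t$.

Let $\mathsf{Share}(b)_T$ denote the shares indexed by $T$. If $i\in T$, they contain label $(i,1)$ and only $t-1$ pieces of label $(i,0)$. If $i\notin T$, they contain $t$ pieces of label $(i,0)$ and no copy of label $(i,1)$. So these shares yield the garbled circuit and the labels for $T$, and they can be sampled exactly from that data. In particular, $h_T$ recovers $b$ from them.

**Samples.** Put $M=\lceil1/\gamma\rceil$. A sample of class $b$ has three parts. All calls to $\mathsf{Share}$ are independent.

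- *Header.* Draw a uniform $T_0\in\mathcal T$. Copy $(T_0,\mathsf{Share}(b)_{T_0})$ into every feature.
- *Mask.* Draw a uniform bit $e$. Feature $i$ receives share $i$ of $\mathsf{Share}(e)$.
- *Counter.* Draw $k\in\{0,\dots,2M-1\}$ uniformly subject to $k\equiv b+e\pmod2$. Create $2M$ blocks. For a block $j\le k$, draw a uniform $T_j\in\mathcal T$. The features in $T_j$ receive their shares of $\mathsf{Share}(1)$, and the others receive a special symbol $*$. For a block $j>k$, every feature receives its share of $\mathsf{Share}(0)$.

Sampling uses only $\mathsf{pp}$. In the IBE case, the size of the garbled circuit is a fixed polynomial in $\lambda$, which gives the size bounds in item 1.

### D.2 A small classifier for one metric

Given $T$, $h_T$ and $x|_T$, first recover $e$. Declare a block *marked* if it shows $*$ on a feature in $T$, or else if its shares on $T$ decrypt to $1$.

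If $j\le k$ and $T_j\ne T$, then $T\setminus T_j$ is nonempty, so block $j$ shows $*$. If $j\le k$ and $T_j=T$, the block decrypts to $1$. If $j>k$, it decrypts to $0$. Except with negligible probability, exactly $k$ blocks are marked, and the classifier outputs $k+e\bmod2=b$. This proves item 1.

### D.3 A large classifier for all metrics

Store all $h_T$. An allowed perturbation changes at most $n-t<n/2$ features, so a majority vote recovers the header. Decrypting it with $h_{T_0}$ gives $b$. This proves item 2.

### D.4 Impossibility for small models

**Lemma 4.** *Let an efficient learner output a model $h$ of size $s\le\gamma^2N/8-\lambda$, and let $\mathcal D$ be efficient. For a uniform $T\in\mathcal T$, put*
$$\delta_b(\omega)=\Pr[\mathcal D(\mathsf{pp},h,T,\mathsf{Share}(b)_T)=1].$$
*Then $|\delta_0(\omega)-\delta_1(\omega)|\le\gamma$, except with negligible probability on $\Lambda$.*

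*Proof.* Let $Y(T,f)$ be the shares on $T$ obtained by running the garbling simulator on the output
$$(\mathsf E_{T,0}(f),\mathsf E_{T,1}(1\oplus f)).$$
Given $\mathsf{pp}$, $T$ and $f$, this distribution does not involve the bits $z_T$. For $f=b\oplus z_T$, the identity $(T,z_T)$ receives $b$, and the identity $(T,1-z_T)$ receives $1-b$. The key of the second identity is not in $\mathsf{st}$, and this identity can be chosen before setup. Garbling security, followed by security of the encryption, shows that
$$(\omega,T,\mathsf{Share}(b)_T)\quad\text{and}\quad(\omega,T,Y(T,b\oplus z_T))\tag{1}$$
are computationally indistinguishable.

Let $\delta_b^*(\omega)$ be the acceptance probability of $\mathcal D$ on $Y(T,b\oplus z_T)$, and put $\xi=\delta_b-\delta_b^*$. Consider the following distinguisher for (1). Given $(\omega,T,y)$, it uses $\omega$ to draw one fresh input of each kind. It lets $X\in\{-1,0,1\}$ be the difference of the two outputs of $\mathcal D$, so that $\mathbb E[X\mid\omega]=\xi$. It then accepts with probability $(1+X\cdot\mathcal D(\mathsf{pp},h,T,y))/2$. Its advantage is $\mathbb E[\xi^2]/2$, which must be negligible. By Markov's inequality, $|\delta_b-\delta_b^*|\le\gamma/4$ for both $b$, except with negligible probability.

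Now fix $\mathsf{pp}$ and an arbitrary string $h\in\{0,1\}^s$. Let $\alpha_T\in[-1,1]$ be the acceptance probability of $\mathcal D$ on $Y(T,0)$ minus that on $Y(T,1)$. Then
$$\delta_0^*-\delta_1^*=\frac1N\sum_T(-1)^{z_T}\alpha_T.$$
The bits $z_T$ are uniform and independent given $\mathsf{pp}$. By Hoeffding's inequality, this expression exceeds $\gamma/2$ in absolute value with probability at most $2e^{-\gamma^2N/8}$. A union bound over all $2^s$ strings $h$ leaves a failure probability of at most $2^{1-\lambda}$. The triangle inequality completes the proof. ∎

*Proof of item 3.* The attacker chooses $T\in\mathcal T$ uniformly. It finds $k$ by counting the blocks that contain $*$. In block $k+1$, which exists since $k<2M$, it writes $*$ on all features outside $T$. This perturbation is allowed in $\Delta_T$.

Start from the attacked sample of class $b$, and make two changes.

1. In block $k+1$, replace $\mathsf{Share}(0)_T$ by $\mathsf{Share}(1)_T$.
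2. In the header, replace $\mathsf{Share}(b)_{T_0}$ by $\mathsf{Share}(1-b)_{T_0}$.

In each step the relevant set is uniform, and the rest of the sample can be generated from this set and $\mathsf{pp}$. By Lemma 4, each step changes the probability of the output $1-b$ by at most $\gamma$.

The result is distributed as a sample of class $1-b$, except for the law of its counter, which is now $k+1$. Given $e$, either this law is the correct one, or it is uniform on $\{2,4,\dots,2M\}$ in place of $\{0,2,\dots,2M-2\}$. The statistical distance is at most $1/M\le\gamma$. The three contributions sum to at most $3\gamma$. ∎

*Proof of item 4.* The decoder sees $(T,x|_T)$ for uniform $T$ and $b$. Replace the header by one for the bit $0$, and then replace the mask shares by $\mathsf{Share}(0)_T$. By Lemma 4, each replacement changes the success probability by at most $\gamma$. Now $b$ enters the input only through $b+e\bmod2$, which is uniform and independent of $b$. The success probability in this final experiment is at most $1/2$. ∎

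### D.5 The characterization

Let $\alpha^*$ be the supremum of all $a>0$ such that some publicly samplable task, with $|\mathcal T|$ polynomially bounded, has gap $p^a$ on some infinite set. Put $\alpha^*=0$ if there is no such $a$.

**Theorem 6.** *If "exists" means non-uniformly and on some infinite set, then*
$$\alpha^*=\begin{cases}0&\text{if PKE does not exist,}\\1&\text{if PKE exists and IBE does not,}\\\infty&\text{if IBE exists.}\end{cases}$$
*Moreover, the following are equivalent.*

*(i) Standard IBE exists.*

*(ii) There is a publicly samplable task with $\ell$-bit models on $\mathbb N$ and a distribution on its metrics, all given by PPT algorithms, with this property: every decoder of size at most $p\ell\log^6\lambda$ has average error above $1/10$ with probability at least $1/2$, for all large $\lambda$.*

*Proof.* Since $p\ge\lambda$, Theorem 4 gives $\alpha^*\le1$ without IBE and $\alpha^*=0$ without PKE.

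For the lower bounds, apply Theorem 5 with $\gamma=1/10$, odd $n\approx C\log\lambda$ and $t=(n+1)/2$. Since $N\ge2^n/(n+1)$, the constant $C$ can be chosen so that $N$ exceeds any given polynomial. By item 3, the margin of every defence of size at most $N/800-\lambda$ is at most $3/10$, except with negligible probability. The gap is thus at least $N/(1000q)$.

With IBE we have $p\le q$, so this gap exceeds any given power of $p$. With PKE we have $p\le Nq$, so it exceeds $p^{1-\varepsilon}$ for any given $\varepsilon>0$, once $C$ is large enough.

Finally, (i) implies (ii) by item 4 of Theorem 5 with the same parameters, and (ii) implies (i) by Theorem 3. ∎
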